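# Learning separations for quantum spin chains with thermal inputs, up to infinite temperature

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning separations for Hamiltonian dynamics rely on carefully initialized states, in which a clock and many ancillas are exactly zero. We show that no initialization is needed. We consider finite-range qubit chains started in a configuration of independent thermal spins. A quantum learner predicts all their local observables in polynomial time. At every fixed positive temperature, however, there are chains for which no polynomial-size classical circuit predicts a single spin to a small constant mean error, provided BQP is hard on average. At infinite temperature, where the input is a uniformly random bit-string, we prove a superpolynomial separation under a discrete-logarithm assumption. Together with a known classical algorithm, this determines exactly which i.i.d. input ensembles admit such a separation. We also show that the one-clean-qubit model DQC1 solves the decisional Diffie–Hellman problem, and that estimating infinite-temperature autocorrelations of time-independent spin chains is DQC1-complete.

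## I. Introduction

Predicting the dynamics of a many-body system from data is a natural place to look for an advantage of quantum machine learning. Bandyopadhyay, Molteni, Eisert, Dunjko and Jerbi [1] recently proved such an advantage. Their learner identifies an unknown Hamiltonian from short-time samples and simulates it at long times. No classical learner can match it unless BQP ⊆ P/poly.

The inputs that make their task hard are very special. They set a Feynman–Kitaev clock and all ancillas to zero, and draw the remaining bits from an adversarial distribution. A random spin configuration almost never contains even a legal clock. There is also evidence that randomness destroys the advantage: on random stabilizer product states, a classical learner predicts any quantum process to constant error in polynomial time [7]. This leads to the question:

> *Does a learning separation survive when every spin of the initial state is drawn independently from the same thermal distribution?*

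We answer it affirmatively, already in one dimension. Our contributions are the following.

1. We prove a separation for thermal inputs at every temperature in $(0,\infty]$, with constant error and a single-site observable (Theorems 1 and 2). This covers the uniform distribution. The classical predictor may depend arbitrarily on the Hamiltonian, so no form of training data helps it.
2. We classify the i.i.d. ensembles. Constant-error prediction of a spin can be classically hard exactly when the single-qubit ensemble is a mixture of two orthogonal states (Corollary 1).
3. We show that a circuit with one clean qubit, used once, decides Diffie–Hellman tuples (Theorem 3). This bases the classical hardness of every DQC1-hard problem on a standard cryptographic assumption.
4. We show that infinite-temperature spin autocorrelations of time-independent chains are DQC1-complete, and Diffie–Hellman-hard even at constant precision (Theorem 4).

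The intuition is as follows. Our chain is a wire of hard-core particles, each carrying a few qubits. A particle that crosses the central region passes through a sequence of gates. Every arrangement of particles is a legal clock state, and fluctuations of the current move the computation forwards or backwards. Rare patterns in the random data divide the stream of particles into blocks, and each block is processed in place. A weakly coupled probe spin accumulates the results.

Two limitations should be stated at once. A fixed input distribution calls for average-case assumptions, which are stronger than the assumption of Ref. [1]. Also, at exactly infinite temperature our learning separation is at most quasi-polynomial.

**Organization of this work.** Section II reviews earlier work, and Sections III and IV set up the problem. Section V gives the quantum learner. Section VI states the hardness results, and Section VII discusses them. The appendices contain the complete hardness proofs.

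## II. Related works

### A. Learning separations and classical learners

Separations have been obtained from discrete logarithms [5], from factoring [6], and from the hardness of BQP [1–4]. These constructions run their hard computation on initialized qubits. In the other direction, Huang, Chen and Preskill [7] and Chen et al. [8] give classical predictors for arbitrary channels on product distributions. The latter result excludes only ensembles supported on two orthogonal states. There, arbitrary channels are hard for quantum learners too, because they include all Boolean functions.

**Relation to the present work.** We settle the excluded case for local Hamiltonian dynamics. It is quantumly easy and, under our assumptions, classically hard.

### B. Computation with mixed qubits

DQC1 was introduced by Knill and Laflamme [9] and can evaluate logarithmic-depth circuits [10]. Factoring is possible if the clean qubit is repeatedly measured and reset [11], or if the random input and the whole output are revealed [12]. It is not known to be possible in DQC1 [12]. A model containing DQC1 was recently proposed as a safeguard against untrusted users [13]. DQC1-completeness is known for correlation functions of circuits [14], for time-dependent impurity models [15], and for spectral sums of log-local Hamiltonians [16].

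**Relation to the present work.** We are not aware of an earlier DQC1 algorithm for decisional Diffie–Hellman, or of DQC1-hardness for time-independent finite-range chains. Theorem 3 applies also to the model of Ref. [13]. We borrow several tools: algorithmic cooling [20], register programs [21, 22], Gidney's arithmetic with dirty qubits [23], Fibonacci-type exponentiation [24], and the eigenphase approach to discrete logarithms [33].

### C. Autonomous clocks

Asynchronous clocks governed by an XX chain go back to Margolus [17] and appear in Refs. [18, 19].

**Relation to the present work.** Those constructions use initialized data. We keep this type of clock and supply a program and a readout that work when the clock, the data and the workspace are all random.

## III. Preliminaries

Fix an inverse temperature $\beta\in[0,\infty)$ and put $\rho=1/(1+e^\beta)\in(0,1/2]$. Under $\mu_\beta$, bits are independent and equal $1$ with probability $\rho$. This is the Gibbs distribution of free spins in a field, and $\mu_0$ is uniform. Constants may depend on $\beta$ unless called absolute.

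For a circuit $U$ on $N$ qubits and one *flag* qubit, let
$$\tau(U)=2^{-(N+1)}\operatorname{Tr}\big(Z_{\rm flag}\,U^\dagger Z_{\rm flag}\,U\big).$$
This is the final polarization of the flag when it starts in $|0\rangle$ and the other qubits are maximally mixed. DQC1 consists of the problems solvable in classical randomized polynomial time given inverse-polynomial estimates of such quantities.

The *decisional Diffie–Hellman* (DDH) problem is as follows. Given primes $r,q$, an element $g\in\mathbb F_r^\times$ of order $q$, and $g^{a_1},g^{a_2},g^{a_3}$, decide whether $a_3\equiv a_1a_2 \pmod q$.

Our learning separations use the following assumptions.

**Assumption 1.** There are a language in BQP, a polynomial $p$ and an infinite sequence of lengths $m$ with the following property. Every polynomial-size classical circuit family errs on at least a $1/p(m)$ fraction of the $m$-bit inputs, for all large $m$ in the sequence.

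This holds if factoring products of two random primes is hard for classical circuits.

**Assumption 2.** For some $\gamma>0$ and infinitely many $\kappa$, there are primes $r,q\in[2^\kappa,2^{O(\kappa)}]$ and a degree $d\le\kappa^{O(1)}$ such that:

- $q$ divides $r^d-1$, but $q^2$ does not;
- discrete logarithms in the order-$q$ subgroup of $\mathbb F_{r^d}^\times$ require classical circuits of size $2^{\kappa^{1/2+\gamma}}$.

Such subgroups are the target groups of pairing-based cryptography. If $d\ge\kappa^2$ and the subgroup lies in no proper subfield, all attacks known to us take time $2^{\Omega(\kappa)}$.

## IV. Learning problem

Place $n$ qubits on a line and fix the range $R=41$.

**Definition 1 (Concept class).** Let $E_1,\dots,E_M$ be the non-diagonal Pauli strings supported on $R$ consecutive qubits. For $\lambda\in[-1,1]^M$, let $H(\lambda)=\sum_a\lambda_aE_a$ and
$$c_\lambda(x,t)=\Big(\langle x|e^{iH(\lambda)t}\,Q\,e^{-iH(\lambda)t}|x\rangle\Big)_Q,\qquad x\in\{0,1\}^n,\quad t\in[0,T].$$
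Here $Q$ runs over all Pauli strings of range $R$, and $1\le T\le \mathrm{poly}(n)$.

**Definition 2 (Learning condition).** Let $\mathcal D_\beta=\mu_\beta\times\mathsf{Unif}[0,T]$. From labelled samples of $\mathcal D_\beta$, an efficient learner must output, with probability $1-\delta$, a hypothesis $h$ with
$$\mathbb E_{\mathcal D_\beta}\|h-c_\lambda\|_\infty\le\varepsilon .$$
Training and evaluation must take time $\mathrm{poly}(n,1/\varepsilon,1/\delta)$.

This is the learning condition of Ref. [1], imposed for one explicit distribution.

## V. Quantum learnability

The short-time method of Ref. [1] adapts to thermal inputs.

**Theorem 1 (Quantum learnability).** For every fixed $\beta$, a quantum algorithm efficiently learns this concept class under $\mathcal D_\beta$.

*Proof.* Fix $a$, choose a site $j$ on which $E_a$ acts as $X$ or $Y$, and put $Q_a=iZ_jE_a$. Up to sign, $Q_a$ is one of the label observables, and it is non-diagonal. Since $\|[H,[H,Q_a]]\|=O(1)$, its label equals
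$$t\,q_a(x)+O(t^2),\qquad q_a(x)=\langle x|i[H,Q_a]|x\rangle .$$
The function $q_a$ depends on a known window of at most $3R$ bits. The unweighted average of $(-1)^{x_j}q_a(x)$ over the assignments to this window is
$$2^{-n}\operatorname{Tr}\big(H\,i[Q_a,Z_j]\big)=2\lambda_a .$$

Each assignment has probability at least $\rho^{3R}$. Take $O((T/s)\log(M/\delta))$ samples. With probability $1-\delta$, every window then shows every assignment at some time in $[s,2s]$. This determines $\lambda$ up to $O(s)$ in each coordinate.

By Duhamel's formula, the resulting labels are off by $O(MTs)$. Choose $s$ to be a small multiple of $\varepsilon/(MT)$, and evaluate the hypothesis by Hamiltonian simulation and repeated measurement. ∎

## VI. Quantum advantage

### A. Classical hardness

Write $Z_0(t)=e^{iHt}Z_0e^{-iHt}$ for a distinguished *probe* spin.

**Theorem 2 (Classical hardness).** Suppose that $\beta>0$ and Assumption 1 holds, or that $\beta=0$ and Assumption 2 holds. There is a sequence of Hamiltonians as in Definition 1, with $n\to\infty$ and $T\le n$, such that every polynomial-size classical circuit family $g$ satisfies
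$$\mathbb E_{(x,t)\sim\mathcal D_\beta}\big|g(x,t)-\langle x|Z_0(t)|x\rangle\big|>10^{-5}$$
for all large $n$ in the sequence. In particular, no classical learner meets Definition 2.

*Proof sketch.* Appendix C constructs a classically unpredictable bit $F$ that a quantum circuit computes from thermal bits, without initialized ancillas. Appendix A builds a chain that applies this circuit to many blocks of its own initial state. Each block turns the probe by an angle $\pm\phi$ that depends on $F$. After about $\phi^{-2}$ blocks, these turns change the magnetization by a constant amount. Appendix B shows that a predictor would then distinguish the values of $F$ from coin flips. Formally, the theorem follows from Propositions 1–3. The last sentence follows by hard-wiring a learner's training set and coins. ∎

The reductions have polynomial overhead. Hardness $2^{m^{\Omega(1)}}$ in Assumption 1 therefore gives the lower bound $2^{n^{\Omega(1)}}$. Hardness $2^{\Omega(\kappa)}$ in Assumption 2 gives $n^{(\log n)^{1-o(1)}}$.

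**Corollary 1 (Classification of i.i.d. ensembles).** Let $\mathcal E$ be a fixed distribution on pure single-qubit states. Under Assumptions 1 and 2, the following are equivalent.

1. For some constant $\varepsilon>0$ and some sequence of range-$R$ chains with bounded couplings and $T\le n$, no polynomial-size classical circuits predict a single-spin observable with mean error $\varepsilon$ under $\mathcal E^{\otimes n}\times\mathsf{Unif}[0,T]$.
2. $\mathcal E$ is supported on two orthogonal states, both with positive probability.

*Proof.* If (2) holds, apply Theorem 2 after a change of basis on each qubit.

Otherwise, note that the target is $O(1)$-Lipschitz in $t$. It therefore suffices to hard-wire a predictor for each of $O(T/\varepsilon)$ times. If $\mathcal E$ is a point mass, each predictor is a number. In the remaining case, the second-moment matrix of the Bloch vector has norm less than one. Theorem 1.1 of Ref. [8] then gives a predictor of size $n^{O(\log(1/\varepsilon))}$ for any channel and bounded observable. ∎

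### B. The power of infinite temperature

The next two results are unconditional.

**Theorem 3 (DDH is in DQC1).** From a DDH instance one can construct, in classical polynomial time, a circuit $U$ such that $\tau(U)\ge1-O(1/r)$ on yes-instances and $\tau(U)\le-1+O(1/q)$ on no-instances.

**Theorem 4 (Spin autocorrelations).** For $H$ as in Definition 1 and $t\le n$, let $\mathcal A(t)=2^{-n}\operatorname{Tr}[Z_0(t)Z_0]$.

1. Estimating $\mathcal A(t)$ to inverse-polynomial additive error is DQC1-complete under polynomial-time Turing reductions.
2. DDH reduces in polynomial time to distinguishing $\mathcal A(t)\ge0.9$ from $\mathcal A(t)\le0.1$.

The proofs are in Appendices C.3 and B.2.

## VII. Discussion

### A. Distinction from earlier work

The hardness proof of Ref. [1] uses boosting, so it applies to learners that succeed on a whole family of distributions. Theorem 2 applies to a single distribution of full support, and its Hamiltonians are one-dimensional. Take $\beta=0$ in the bit-string branch of that paper's encoding. Theorem 2 then shows that its learning task is classically hard even for uniformly distributed input strings.

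The case $\beta=0$ is qualitatively different from the others. The average initial state is stationary and cannot be cooled, and the mean current vanishes. The advantage comes entirely from equilibrium fluctuations.

### B. Summary and future directions

A learning separation for Hamiltonian dynamics needs neither state preparation nor an adversarial distribution. As in Ref. [1], the advantage lies in evaluating the hypothesis. Three questions remain open.

**A larger gap at infinite temperature.** The only superpolynomial cost in Appendix C.4 comes from running field inversion and division modulo $q$ in small space. Polynomial-size dirty circuits for these operations would give a stretched-exponential separation.

**Natural Hamiltonians.** Our inputs are generic, but our couplings are engineered. We do not know whether a fixed translation-invariant chain can have the same property.

**Non-orthogonal ensembles.** Corollary 1 concerns constant error. At inverse-polynomial error, a quasi-polynomial separation on stabilizer inputs remains possible.

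## Appendix A: A spin chain that needs no initialization

Let $C$ be a polynomial-size circuit on $N$ data qubits and two flags, with $N$ large.

### 1. Programs on a stream

A *stream* has eight qubits at each index $i\in\mathbb Z$, arranged in tracks $\mathsf M,\mathsf A,\mathsf B,\mathsf D,\mathsf D',\mathsf S,\mathsf S',\mathsf S''$. A *program* is a sequence of steps of two kinds:

- a *layer* applies the same eight-qubit gate at every index;
- a *delay* moves the contents of one track from $i$ to $i+1$.

Programs are understood through their action on local observables.

Let $b$ be the least integer with $\nu_0:=\rho(1-\rho)^b\le1/(2N)$. For large $N$ we have $b\le N$ and $\nu_0\ge1/(4N)$. Call $i$ *marked* if the pattern $10^b$ starts at $i$ on track $\mathsf M$ and starts at none of the preceding $N-1$ indices. Write $m_i$ for the indicator of this event.

Two occurrences of the pattern cannot overlap, and disjoint occurrences are independent. Hence $\nu:=\Pr[m_i=1]$ satisfies
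$$\frac1{8N}\le\nu_0(1-N\nu_0)\le\nu\le\frac1{2N}.$$
The *block* at $i$ consists of $\mathsf A_i,\dots,\mathsf A_{i+N-1},\mathsf D_i,\mathsf D'_i$. Marked indices are at least $N$ apart, so marked blocks are disjoint.

**Lemma 1.** One can efficiently construct a program of length $\mathrm{poly}(N)$ that applies $C$, up to a phase, to every marked block and then shifts all tracks by a common amount.

*Proof.* Delaying seven tracks advances the eighth, up to a common shift that commutes with every step. So with $O(N)$ steps we can apply, for all $i$ at once, any gate on qubits from distinct tracks at fixed offsets $O(N)$ from $i$.

The bit $m_i$ has a formula of depth $O(\log N)$ in the bits of $\mathsf M$. Following Ben-Or and Cleve [21], we implement $S_1\leftarrow S_1\oplus fS_2$ for each subformula $f$ and each ordering $S_1,S_2,S_3$ of $\mathsf S_i,\mathsf S_i',\mathsf S_i''$. A variable costs one Toffoli gate, and a negation costs one extra CNOT. For $f=f_1\wedge f_2$, perform
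$$S_1\leftarrow S_1\oplus f_1S_3,\qquad S_3\leftarrow S_3\oplus f_2S_2$$
twice. The total length is polynomial. Running the result for $m_i$ twice, and flipping $\mathsf S_i'$ after each run, gives $\mathsf S_i\leftarrow\mathsf S_i\oplus m_i$.

Let $G$ be an involution on qubits from distinct tracks among $\mathsf A,\mathsf B,\mathsf D,\mathsf D'$. Apply $G$ controlled on $\mathsf S_i$, add $m_i$ to $\mathsf S_i$, and repeat both operations. The net effect is $G^{m_i}$, whatever the scratch tracks contain. We call this *toggling*.

Up to a phase, $C$ is a product of CNOTs and single-qubit involutions. A CNOT within track $\mathsf A$ is performed by swapping one of its qubits with $\mathsf B_i$ before and after, with all three gates conditioned on $m_i$. ∎

### 2. The Hamiltonian

Take an open chain in which each site has an occupation qubit and an eight-qubit *cargo*, and each bond has one *register* qubit. The central $\ell$ bonds are the *stations* $1,\dots,\ell$, numbered from left to right. Here $\ell=\mathrm{poly}(N)$ is odd and at least $2N$. On each side there is a lead of $\lceil20T\rceil$ sites. There is also the probe qubit $0$. Define
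$$H=\sum_{\text{bonds }e}\Big(|01\rangle\langle10|_e\otimes \mathrm{SWAP}_e\,G_e+\text{h.c.}\Big).$$
The first factor moves a particle to the right. The gate $G_e$ acts on the left cargo, possibly together with the register or the probe. Then $\mathrm{SWAP}_e$ exchanges the two cargos.

Put $K=(Z_{\mathsf D}-Z_{\mathsf D'})/2$, so that $\|K\|=1$. For a small angle $\phi$, the gates are as follows.

- In the leads, $G_e=I$.
- Stations $2,\dots,\ell-1$ carry the steps of Lemma 1, padded with identities. A layer applies its gate to the cargo. A delay swaps one cargo qubit with the register.
- The end stations have $G_1=e^{i\phi X_0K/2}$ and $G_\ell=e^{-i\phi X_0K/2}$.

Fold the chain at its central bond, which aligns stations $1$ and $\ell$. A cell of the folded chain has two sites and at most two registers, hence at most 20 qubits. The probe joins the cell holding the registers of the end stations. Every term then acts within 41 consecutive qubits.

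Each term has norm one, and its Pauli strings flip exactly the two occupation qubits of its own bond. Different terms therefore share no Pauli string, and $H$ belongs to the family of Definition 1.

### 3. Time evolution of the probe

Let $\sigma$ be the occupation pattern of the input $x$. Number the particles from right to left, an order that the dynamics preserves. Let $h_j(\sigma)$ count the particles to the right of station $j$. Then $h_1\ge\dots\ge h_\ell>h_1-\ell$.

Let $H_{XX}$ be the hopping Hamiltonian on the occupation qubits alone. Draw $\sigma'$ with probability $|\langle\sigma'|e^{-iH_{XX}t}|\sigma\rangle|^2$. Write $h_j'=h_j(\sigma')$ and $\Delta=h_1'-h_1$.

The initial cargos of the particles form a finite stream. Extend it to $\mathbb Z$ with fictitious independent thermal bits. Let $J=(h_1,h_1']$ if $\Delta\ge0$, and $J=(h_1',h_1]$ otherwise. For a marked block with contents $w_i$, put
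$$\chi_i=\langle w_i|e^{i\phi K}C^\dagger e^{-i\phi K}C|w_i\rangle,$$
with $C$ and $C^\dagger$ interchanged if $\Delta<0$. Note that $|\chi_i|\le1$ and $|\chi_i-1|\le2\phi$.

**Lemma 2 (Readout).** For every $x$ and $t$,
$$(-1)^{x_0}\langle x|Z_0(t)|x\rangle=\mathbb E_{\sigma'}\operatorname{Re}\prod_{i\in J,\ m_i=1}\chi_i+O(\phi\ell),$$
with an absolute implied constant.

*Proof.* Since $X_0$ is conserved, work in its two eigenspaces, labelled $\pm$. Index the cargos of particles by particle number, and those of empty sites by their order. A hop of particle $i$ across station $j$ then acts as a gate $G_{i,j}$ on cargo $i$ and register $j$. All other hops act trivially on the data. Define
$$W_\sigma^\pm=L_\ell\cdots L_1,\qquad L_j=G_{h_j,j}\cdots G_{1,j}.$$

For $i>h_j$, the gate $G_{i,j}$ commutes with every $L_{j'}$ with $j'>j$, because they share no qubit. A hop across station $j$ therefore multiplies $W^\pm_\sigma$ on the left by the corresponding gate. Thus $\sum_\sigma|\sigma\rangle\langle\sigma|\otimes W_\sigma^\pm$ conjugates $H_{XX}\otimes I$ into $H$. The operator $Z_0$ exchanges the two eigenspaces, so
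$$(-1)^{x_0}\langle x|Z_0(t)|x\rangle=\mathbb E_{\sigma'}\operatorname{Re}\,\langle\psi|(V^-)^\dagger V^+|\psi\rangle,\qquad V^\pm=W^\pm_{\sigma'}(W^\pm_\sigma)^\dagger .$$
Here $\psi$ is the basis state of the data.

The same commutation property gives a factorization. If $h_j'\ge h_j$ for all $j$, then
$$V^\pm=L_\ell'\cdots L_1',\qquad L_j'=G_{h_j',j}\cdots G_{h_j+1,j}.\tag{A1}$$
We distinguish three cases.

*Case $|\Delta|\le10\ell$.* Apply (A1) twice, starting from the sequence $\min(h_j,h_j')$. This writes $V^\pm$ as a product in which only $O(\ell)$ gates depend on the sign. Each of these is within $\phi$ of the identity. Both the overlap and the product of the $\chi_i$ are therefore $1+O(\phi\ell)$.

*Case $\Delta>10\ell$.* For a set $I$ of particles, write $K_I=\sum_{i\in I}K_i$. Let $V=L'_{\ell-1}\cdots L'_2$ and $J'=(h_\ell,h_\ell']$. By (A1),
$$V^\pm=e^{\mp i\phi K_{J'}/2}\,V\,e^{\pm i\phi K_J/2}.$$
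Since $\psi$ is an eigenvector of $K_J$,
$$\langle\psi|(V^-)^\dagger V^+|\psi\rangle=\langle\psi|e^{i\phi K_J}V^\dagger e^{-i\phi K_{J'}}V|\psi\rangle.\tag{A2}$$

On observables supported in $(h_j+1,h_j']$, the operator $L_j'$ acts exactly as the corresponding step on the infinite stream. Each step moves supports by at most one index. So $V$ acts as the whole program on observables supported in $I=(h_1+3\ell,\,h_1'-3\ell]$.

Let $s\le\ell$ be the program's common shift. In (A2), replace $J'$ by $I$ and $J$ by $I-s$, at cost $O(\phi\ell)$. By Lemma 1, unmarked indices cancel, and each marked index in $I-s$ contributes $\chi_i$. Extending the product to $J$ costs another $O(\phi\ell)$.

*Case $\Delta<-10\ell$.* Now $V^\pm$ is the inverse of the operator (A1) from $\sigma'$ to $\sigma$. Equation (A2) holds with the two end stations interchanged, and $V$ acts in the bulk as the inverse program. The same argument applies, with $C^\dagger$ in place of $C$. ∎

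### 4. Current fluctuations

Let $k$ be the number of marked indices in $J$, taken with the sign of $\Delta$.

**Lemma 3 (Transport).** Let $x\sim\mu_\beta$, let $T$ be large, and let $t\in[T/2,T]$. Then $\Delta$ is distributed as a sum of independent symmetric $\{0,\pm1\}$-valued variables. Its variance is $v_t=2\rho(1-\rho)S_t$, where $t/3\le S_t\le t$. Given $\Delta$, the variable $k$ has mean $\nu\Delta$ and variance at most $3\nu|\Delta|$.

*Proof.* The XX chain describes free fermions. Its one-particle propagator is $u=e^{-iAt}$, where $A$ is the adjacency matrix of the path. Let $P$ project onto the sites to the right of station 1, and put $P'=u^\dagger Pu$. The Levitov–Lesovik trace formula [25] gives
$$\mathbb E\,e^{i\theta\Delta}=\det\big(1-\rho+\rho\,e^{i\theta P'}e^{-i\theta P}\big).$$

The projectors $P,P'$ have equal rank. The space thus splits into a part where they agree and planes where they are rank-one projectors at angles $\vartheta_j$. On such a plane, $e^{i\theta P'}e^{-i\theta P}$ has determinant $1$ and trace $2-4\sin^2\vartheta_j\sin^2(\theta/2)$. The plane contributes the factor
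$$1-4\rho(1-\rho)\sin^2\vartheta_j\,\sin^2(\theta/2).$$
This is the characteristic function of a variable that takes each value $\pm1$ with probability $\rho(1-\rho)\sin^2\vartheta_j$ and is otherwise zero. Hence $S_t=\sum_j\sin^2\vartheta_j=\|Pu(1-P)\|_F^2$.

On the infinite line, $S_t=\frac12\mathbb E|X|$, where $\Pr[X=y]$ is the squared Bessel function $J_y(2t)^2$. We have $\mathbb EX^2=2t^2$ and $\mathbb EX^4=6t^4+2t^2$. For $t\ge1$, Hölder's inequality gives $t\le\mathbb E|X|\le\sqrt2\,t$.

The matrices $PA^j(1-P)$ agree on the finite and infinite chains for $j\le20T$. They always have Frobenius norm at most $\sqrt j\,2^j$. By the Taylor series, passing to the finite chain changes $\sqrt{S_t}$ by $o(1)$.

Finally, the stream indexed relative to $h_1$ is independent of $(\sigma,\sigma')$. The indicators $m_i,m_j$ are independent for $|i-j|\ge2N$. At most three marked indices lie within distance less than $2N$ of a marked index. This proves the claims about $k$. ∎

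We use the following consequence. Put $s_t=\phi^2\nu\sqrt{v_t}$. Then
$$\mathbb E\big(\phi^2k-\phi^2\nu\Delta\big)^2\le3\phi^2s_t .\tag{A3}$$
If $\phi\to0$ while $s_t$ stays between positive constants, the Berry–Esseen theorem shows that $\phi^2k/s_t$ tends to a standard Gaussian, uniformly in $t$.

## Appendix B: Classical hardness

### 1. From unpredictable bits to unpredictable spins

**Definition 3 (Hard block function).** A sequence $F:\{0,1\}^N\to\{0,1\}$, with $N\to\infty$, is a *hard block function at $\beta$* if the following hold for $y\sim\mu_\beta$.

1. There is a polynomial-size circuit $U$ on exactly $N+1$ qubits such that
$$\mathbb E_y\max_{o\in\{0,1\}}\big\|U|y,o\rangle-|y,o\oplus F(y)\rangle\big\|=N^{-\omega(1)}.$$
2. Polynomial-size classical circuits distinguish $(y,F(y))$ from $(y,\text{uniform bit})$ only with advantage $N^{-\omega(1)}$.

**Proposition 1.** A hard block function at $\beta$ implies the conclusion of Theorem 2.

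*Proof.* Let $C$ apply $U$ with flag $\mathsf D$, then $U$ with flag $\mathsf D'$, and then flip $\mathsf D'$. Up to negligible error, both $C$ and $C^\dagger$ flip $\mathsf D$ when $F=1$ and flip $\mathsf D'$ when $F=0$. Build the chain of Appendix A with
$$\phi=\frac1{N\ell},\qquad T=\frac1{\rho(1-\rho)\nu^2\phi^4}.$$
Then $T\le n=\mathrm{poly}(N)$.

For $t\ge T/2$, Lemma 3 gives $s_t^2\in[1/3,2]$. A centred Gaussian with such a variance lies in $[1,2]$ with probability greater than $0.041$. Averaging over $t\in[0,T]$, we obtain for large $N$
$$\Pr[1\le\phi^2k\le2]\ge0.02.\tag{B1}$$

Let $z_i,z_i'\in\{\pm1\}$ be the initial $Z$-values of the flags in a marked block, and let $F_i$ be the block's function value. Up to an error of negligible mean,
$$\chi_i=e^{i\phi\xi_i},\qquad \xi_i=z_iF_i-z_i'(1-F_i).$$
Define $Y_k=\cos(\phi\sum_i\xi_i)$. The sum runs over the first $|k|$ marked blocks from $h_1$, in the direction given by the sign of $k$. Write $L=(-1)^{x_0}\langle x|Z_0(t)|x\rangle$. Lemma 2 gives
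$$\mathbb E\,\big|L-\mathbb E_{\sigma'}Y_k\big|=o(1).\tag{B2}$$

Let $g$ be a polynomial-size predictor, clipped to $[-1,1]$ and multiplied by $(-1)^{x_0}$. Draw $k,k'$ from two conditionally independent copies of $\sigma'$. Let $\widetilde Y_{k'}$ be defined like $Y_{k'}$, with fresh uniform bits in place of the $F_i$. Consider the statistic
$$\Theta=(Y_k-g)\,(Y_{k'}-\widetilde Y_{k'}).$$
Averaging first over $k$ and using (B2), we find
$$|\mathbb E\,\Theta|\le2\,\mathbb E|L-g|+o(1).\tag{B3}$$

Now pass to an ideal experiment, in which the $F_i$ inside $Y_k$ and $Y_{k'}$ are also replaced by independent uniform bits. We claim that $\mathbb E\,\Theta$ changes by $o(1)$. Fix $t,\sigma,k,k'$, track $\mathsf M$, and all other randomness except the data of the marked blocks and their replacement bits. The block data remain independent samples of $\mu_\beta$. The bounded statistic $\Theta$ is computed to high precision by a polynomial-size circuit from $O(n)$ pairs consisting of block data and a bit. A hybrid argument and condition 2 of Definition 3 prove the claim.

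In the ideal experiment, $Y_{k'}$ and $\widetilde Y_{k'}$ have the same law given $(x,t)$. The term containing $g$ therefore vanishes, and
$$\mathbb E_{\rm ideal}\,\Theta=\mathbb E\,\Gamma(k,k'),\qquad \Gamma(k,k')=\mathbb E\big[Y_kY_{k'}-Y_k\widetilde Y_{k'}\,\big|\,k,k'\big].$$

If $kk'\le0$, the two factors involve disjoint blocks and $\Gamma=0$. Otherwise, let $j\le j'$ be the values $|k|,|k'|$ in increasing order. The pairs $(\xi_i,\widetilde\xi_i)$ are i.i.d. Their law is invariant under a joint sign change, as one sees by exchanging $z_i,z_i'$ and complementing both bits. Moreover,
$$p:=\Pr[\xi_i\ne\widetilde\xi_i]=\tfrac12\Pr[z_i=z_i']\in[\tfrac14,\tfrac12].$$
Put $a=1-\cos2\phi$. The product formula for cosines yields
$$\Gamma=\tfrac12(\cos\phi)^{j'-j}\Big[1+(1-a)^j-(1-pa)^j-\big(1-(1-p)a\big)^j\Big].$$
This is nonnegative, because $y\mapsto(1-ya)^j$ is convex on $[0,1]$. If $\phi^2j$ and $\phi^2j'$ both lie in $[1,2]$, then
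$$\Gamma\ge\tfrac12e^{-1/2}\big(1-e^{-2p}\big)\big(1-e^{-2(1-p)}\big)-o(1)\ge\tfrac1{15}.$$

By (B1) and Jensen's inequality, $\phi^2k$ and $\phi^2k'$ both lie in $[1,2]$ with probability at least $0.02^2$. Comparing with (B3) gives
$$\mathbb E|L-g|\ge\frac{0.02^2}{30}-o(1)>10^{-5}.\qquad∎$$

### 2. Proof of Theorem 4

Membership in DQC1 follows by Trotterization, which needs no ancillas.

For hardness, take $\beta=0$ and let $C=U$ act on the data and on $\mathsf D$. The average of $\chi_i$ over the block contents is the same for $U$ and $U^\dagger$, namely
$$\bar\chi=1-(1-\tau(U))\sin^2(\phi/2).$$
The blocks are independent, so Lemma 2 gives
$$\mathcal A(t)=\mathbb E\,\bar\chi^{\,|k|}+O(\phi\ell).\tag{B4}$$
Lemma 3 determines $s_T$ up to constant factors, and we may prescribe it by choosing $T$.

*Part 1.* For a target accuracy $\varepsilon$, take $\phi=\varepsilon^2/\ell$ and choose $T$ so that $s_T=\Theta(\varepsilon)$. Then $\alpha:=\sin^2(\phi/2)\,\mathbb E|k|=\Theta(\varepsilon)$, and (A3) gives $\phi^4\mathbb Ek^2=O(\varepsilon^2)$. Expanding (B4),
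$$1-\mathcal A(T)=(1-\tau(U))\,\alpha+O(\varepsilon^2).$$
Build a second chain with the same $N,\ell,\phi,T$ from the circuit that only flips the flag. It has $\tau=-1$ and the same $\alpha$. Estimating both autocorrelations to within $\varepsilon^2$ and taking the ratio of the two values of $1-\mathcal A(T)$ determines $\tau(U)$ to within $O(\varepsilon)$.

*Part 2.* Use the circuit of Theorem 3. We may assume that $q$ is large. Choose $\phi\ell$ to be a small constant and $s_T$ a large constant. On yes-instances, (B4) gives $\mathcal A(T)\ge1-O(\phi\ell)-O(s_T/r)\ge0.9$. On no-instances, $\bar\chi^{|k|}\le e^{-\Omega(\phi^2|k|)}$. The Gaussian limit following (A3) then gives $\mathcal A(T)\le0.1$. ∎

## Appendix C: Hard block functions

Notation in this appendix is independent of that in Appendices A and B.

### 1. Finite temperature

**Proposition 2.** Under Assumption 1, a hard block function exists at every $\beta>0$.

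*Proof.* Yao's XOR lemma [26] gives a function $f\in\mathsf{BQP}$ that polynomial-size circuits predict on uniform $m$-bit inputs with only negligible advantage.

Take $m$ groups of $m$ thermal bits, and let $z$ be the string of their parities. It lies within $m(1-2\rho)^m$ of uniform in total variation. Given $z$, the groups can be sampled efficiently. So $F=f(z)$ is unpredictable under $\mu_\beta$, which is equivalent to condition 2 of Definition 3.

We obtain ancillas by algorithmic cooling [20]. The transposition $011\leftrightarrow100$ writes the majority of three bits into the first one. This maps the probability $\rho$ of a $1$ to $3\rho^2-2\rho^3$. Since $\rho<1/2$, a constant number of levels brings this probability below $1/6$. A further $\lceil\log_2m\rceil$ levels bring it below $2^{-m}$. Each ancilla thus costs $\mathrm{poly}(m)$ additional thermal bits.

The circuit $U$ computes the parities in place and cools the ancillas. It runs a circuit for $f$ with error $2^{-m}$, adds the result to the flag, and reverses all earlier steps. ∎

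### 2. Tools for infinite temperature

A *dirty circuit* may use scratch qubits in an arbitrary state, which it must restore. We measure errors in the normalized Hilbert–Schmidt norm $\|\cdot\|_2$. Such errors add under products of unitaries and are unchanged by extra qubits. Two permutations that differ on a fraction $\eta$ of the basis states are within distance $\sqrt{2\eta}$. Multiply controlled gates have polynomial-size circuits without initialized ancillas [32].

To *read* a $\{0,1\}$-valued observable means to add its value to a target qubit. The next lemma is a standard argument from catalytic computation [21, 22].

**Lemma 4 (Small space).** Let $e_1,\dots,e_m$ be commuting $\{0,1\}$-valued observables, and let $f$ be computable in space $s\ge\log m$. A dirty circuit reads $f(e_1,\dots,e_m)$ using $2^{O(s)}$ gates and reads of the $e_j$.

*Proof.* Form the time-layered configuration graph of the machine. Its edges are labelled by literals $e$. Assign a scratch bit $R_v$ to each vertex. Let $\Lambda$ perform $R_v\leftarrow R_v\oplus eR_u$ for all edges $u\to v$ in topological order. Each update is implemented by toggling.

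For fixed inputs, $\Lambda$ is linear. Flipping $R_{\rm start}$ changes the final $R_{\rm accept}$ by the number of accepting paths, which is $f$. Apply $\Lambda$, add $R_{\rm accept}$ to the target, undo $\Lambda$, and flip $R_{\rm start}$. Doing this twice proves the lemma. ∎

By toggling, we can also apply an involution conditioned on $f$, provided it commutes with the observable $f$.

We use three facts about space complexity.

- Integer multiplication and division with remainder are in logarithmic space [28].
- Integer determinants are in polylogarithmic space [29].
- Inversion modulo an $O(\kappa)$-bit prime is in space $\widetilde O(\sqrt\kappa)$. Indeed, it takes time $\widetilde O(\kappa)$ on a multitape Turing machine [30]. Williams [31] proved that multitape time $t$, at least the input length, can be simulated in space $O(\sqrt{t\log t})$.

It follows that products and inverses in $\mathbb F_{r^d}$, for the parameters of Assumption 2, are computable in space $\widetilde O(\sqrt\kappa)$. For an inverse, apply Cramer's rule to the multiplication matrix and invert its determinant modulo $r$.

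We encode field elements so that almost every string is valid. Let $2^{a-1}<r<2^a$ and $r'=\lfloor2^{2a-2}/r\rfloor<r$. An integer $v$ of $2a-2$ bits is *valid* if $v<rr'$. At most a fraction $4/r$ of the strings is invalid. By the Chinese remainder theorem, a valid $v$ consists of an element of $\mathbb F_r$ and a spectator modulo $r'$. An element of $\mathbb F_{r^d}$ is stored in $d$ such coordinates.

**Lemma 5 (Multiplication in place, after Ref. [23]).** Let $c\ne0$ be a constant or the content of another register. On valid registers, the map
$$B_c:(b,b')\mapsto(cb,\,c^{-1}b')$$
is implemented exactly by a dirty circuit of size $2^{\widetilde O(\sqrt\kappa)}$. The circuit acts trivially if $b$ or $b'$ is invalid. For $d=1$ and constant $c$, it can be constructed in time $\mathrm{poly}(\log r)$.

*Proof.* Adding a constant to a coordinate while fixing its spectator is a rotation of $[0,rr')$. A rotation is a product of three interval reversals. The reversal of $[u,w)$ is the involution $v\mapsto u+w-1-v \bmod 2^{2a-2}$, conditioned on the invariant predicate $v\in[u,w)$. The unconditioned involution is a product of polynomially many multiply controlled NOTs.

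Lemma 4 therefore lets us add to one register any small-space function of the others, one binary digit at a time. We take the function to be zero when it is undefined or an argument is invalid. This gives the shears in
$$w(c)=\begin{pmatrix}1&c\\0&1\end{pmatrix}\begin{pmatrix}1&0\\-c^{-1}&1\end{pmatrix}\begin{pmatrix}1&c\\0&1\end{pmatrix},$$
and $B_c=w(c)w(-1)$. For $d=1$ and constant $c$, precompute $c^{-1}$. Logarithmic space then suffices throughout. ∎

Next, phase estimation works with a random register in place of a clean one. That register can be read both with and without the phase added.

**Lemma 6 (Reading eigenphases).** Let $B$ be a unitary with eigenvalues $e^{2\pi i\theta}$, and let $v$ be an $L$-bit register. Each of the first $j$ binary digits of $v/2^L+\theta \bmod 1$ can be read with $\|\cdot\|_2$-error $O(2^{j/2-L/4})$. The circuit uses $O(L^2)$ gates and $2L$ controlled powers $B^{\pm2^i}$.

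*Proof.* Put $Q=2^L$. Let $E$ apply the Fourier transform to $v$, then $\sum_u|u\rangle\langle u|\otimes B^u$, and then the inverse Fourier transform. On an eigenvector of $B$, the amplitude from $v$ to $v'$ is a geometric sum. Its modulus is at most $1/(2D)$, where $D$ is the circular distance from $v'$ to $v+Q\theta$. Thus $D>\sqrt Q$ has probability $O(Q^{-1/2})$.

If $D\le\sqrt Q$, the first $j$ digits are correct unless $v+Q\theta$ lies within $\sqrt Q$ of a multiple of $Q/2^j$. This happens for a fraction $O(2^jQ^{-1/2})$ of the values $v$.

Apply $E$, add the desired digit to the target, and undo $E$. The squared error is at most four times the average probability of a wrong digit. ∎

Suppose that $q\theta$ is always an integer and that $2^j\ge8q$. Then $q\theta\bmod q$ is a logarithmic-space function of these digits and of the first $j$ digits of $v$: subtract, multiply by $q$, and round. For commuting unitaries with separate registers $v$, all these observables commute. Lemma 4 therefore applies to their eigenphases. Increasing $L$ makes the error of each read exponentially small.

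### 3. Proof of Theorem 3

The permutation $B_g$ satisfies $B_g^q=I$. All its orbits have length $q$, except on a fraction $O(1/r)$ of the basis states. Write its eigenphases as $k/q$. The eigenspace $k=0$ has relative dimension $O(1/q)$.

On the eigenspace $k$, the operator $B_{g^a}=B_g^a$ has eigenphase $ka/q$. Its powers $B_{g^{a2^i}}$ are given by Lemma 5, after classical repeated squaring of $g^a$. By Lemmas 4 and 6, we can flip the flag exactly when
$$k\cdot(ka_3)\not\equiv(ka_1)(ka_2)\pmod q,$$
up to total error $1/r$. The test uses logarithmic space, so the circuit can be constructed in polynomial time.

The two sides differ by $k^2(a_3-a_1a_2)$. On a yes-instance, the ideal circuit is the identity. On a no-instance, it flips the flag whenever $k\ne0$. The bounds on $\tau$ follow. ∎

### 4. A hard function of uniformly random bits

Diffie–Hellman tuples are exponentially rare among random strings, so Theorem 3 does not yet give a hard block function. We instead take the logarithm of a random field element. Its powers can no longer be precomputed, and must be generated in place.

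**Lemma 7 (Powers of a register).** Let $y$ be stored in a register, and let $u<r^d$ be a known nonnegative integer. Then $B_{y^u}$ can be implemented with $\|\cdot\|_2$-error $O(\sqrt{d/r})$, using $\mathrm{poly}(\kappa)$ operations of Lemma 5 and their inverses.

*Proof.* Introduce a second pair $(c,c')$. Suppose that all five registers are valid and that $y,b,c\ne0$. This excludes a fraction $O(d/r)$ of the basis states. Our operations preserve $bb'$ and $cc'$, so it suffices to track $(b,c)$.

Lemma 5 provides $Y:(b,c)\mapsto(yb,c)$. In two steps, it also provides $A:(b,c)\mapsto(bc,bc^2)$. On exponents, $Y$ is a translation, and $A$ is a linear map with determinant $1$ and trace $3$. Hence $A^j+A^{-j}=t_jI$ on exponents, where $t_j=2,3,7,18,\dots$. It follows that
$$(A^jYA^{-j})(A^{-j}YA^{j})=Y^{t_j}.$$
The $t_j$ grow exponentially, with successive ratios at most $3$. The greedy algorithm thus writes $u$ as a sum of $O(d\log r)$ terms from $\{1,t_0,t_1,\dots\}$. ∎

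**Proposition 3.** Under Assumption 2, a hard block function exists at $\beta=0$.

*Proof.* Let $g$ generate the subgroup of order $q$, and put $e=(r^d-1)/q$. A block contains a field element $y$, a string $w$ of $\lceil\log_2q\rceil$ bits, and all the work and scratch registers used below. Write $y^e=g^\alpha$ with $0\le\alpha<q$, and define
$$F=\langle\alpha,w\rangle\bmod2,$$
the inner product of the binary digits. Set $F=0$ if $y$ is zero or invalid.

*Computing $F$.* The operators $B_g$ and $B_{y^e}$ commute, and their eigenphases are $k/q$ and $k\alpha/q$. Here $B_{y^e}$ is taken to be the identity for exceptional $y$. Lemmas 5 and 7 supply their controlled powers, with exponents reduced modulo $r^d-1$.

Lemma 6 makes $k$ and $k\alpha \bmod q$ available to Lemma 4. For $k\ne0$, division modulo $q$ gives $\alpha$, and hence $F$, in space $\widetilde O(\sqrt\kappa)$. The eigenspace $k=0$ has relative dimension $O(1/q+d/r)$.

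The resulting circuit has size $2^{\widetilde O(\sqrt\kappa)}$. Each approximate operation contributes error $2^{-\Omega(\kappa)}$, so the total error is also $2^{-\Omega(\kappa)}$. Pad the block to a length $N=2^{\widetilde O(\sqrt\kappa)}$ that exceeds the circuit size. The squared $\|\cdot\|_2$-error is the mean squared error on uniformly random basis states. This proves condition 1 of Definition 3.

*Unpredictability.* A distinguisher of size $S$ and advantage $1/S$ yields a predictor for $F$ with comparable parameters. Given a subgroup element $h$, choose $z\in\mathbb F_{r^d}^\times$ uniformly and put
$$y=h^{\,e^{-1}\bmod q}\,z^q .$$
This is a uniform solution of $y^e=h$. The inverse of $e$ exists because $q^2\nmid r^d-1$. The spectators and the remaining registers are sampled uniformly.

We can thus predict $\langle\log_gh,w\rangle$ for random $h,w$ with advantage $\Omega(1/S)-2^{-\Omega(\kappa)}$. For $S=\mathrm{poly}(N)$, the Goldreich–Levin theorem [27] recovers $\log_gh$ with probability $1/\mathrm{poly}(N)$. Discrete logarithms are checkable and randomly self-reducible. We therefore obtain circuits of size $\mathrm{poly}(N)=2^{\widetilde O(\sqrt\kappa)}$ for all $h$, contradicting Assumption 2. ∎
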